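# Calibration by $g$-Layers through a Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A network $q\circ g\circ f$ is known to be calibrated when the layers $g$ minimize the Negative Log-Likelihood (NLL) and the activation $q:\mathbb R^m\to\Delta^{n-1}$ is a submersion (Rahimi et al. 2020). This requires $m\ge n-1$, whereas networks with many classes usually end in $q(u)=\mathrm{softmax}(Wu)$ with $m\ll n$. We ask how much calibration an optimal $g$ still gives in this case. We prove that, for every data distribution, if $W$ is a frozen Gaussian matrix then the optimal $g$ recovers all class probabilities to within $O(\log n/m)$. The classwise and top-$r$ calibration errors and the loss of accuracy obey the same bound. For $n\ge m^2$ and large $m$, no choice of $W$ improves this rate, even if it is made with knowledge of the distribution. Finally, training $W$ can do harm. There are distributions on which every NLL-optimal pair $(W,g)$ has top-1 calibration error $\Omega(1/\sqrt m)$, which is nearly the square root of the error obtained by leaving $W$ random.

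## 1 Introduction

This paper concerns the calibration of classifiers whose last hidden layer is narrower than the number of classes. A classifier with $n$ classes outputs a probability vector $p$, and it is *calibrated* if $P(y\mid p)=p_y$.

Rahimi et al. (2020) gave a sufficient condition for calibration. They write the classifier as $q\circ g\circ f$, where $f$ is any base network, $g$ consists of added layers, and $q:\mathbb R^m\to\Delta^{n-1}$ is a fixed activation. If $g$ minimizes the NLL and $q$ is a submersion, the classifier is calibrated. Classwise, top-$r$ and within-top-$r$ calibration follow.

The submersion hypothesis is harmless when $q$ is a softmax on $n$ free logits. It fails when $q(u)=\mathrm{softmax}(Wu)$ and the matrix $W$ has $m\le n-2$ columns, as in language models and extreme classification. Optimality of $g$ then imposes only $m$ equations on $n-1$ probabilities. It is not evident that any one score, even the largest, has to be right.

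We show that nearly exact classwise and top-$r$ calibration survive, and we determine at what rate.

1. With a Gaussian $W$ that is never trained, the optimal $g$ has error $O(\log n/m)$ in all class probabilities at once. Coherence bounds for low-dimensional label embeddings give $O(\sqrt{\log n/m})$.
2. On a simple label-noise distribution, every $W$ loses $\Omega(\min\{1,\log(n/m)/m\})$ in top-1 calibration or in accuracy.
3. On another distribution, optimizing $W$ together with $g$ raises the top-1 calibration error to $\Omega(1/\sqrt m)$.

The first result is the main one. It needs no regularization, no sparsity and no bound on the logits.

## 2 Preliminaries

Let $(X,Y)$ be joint random variables with $Y\in\{1,\dots,n\}$, and let $Z=f(X)$. We write $\eta_y(z)=P(y\mid z)$ and assume that $\eta(z)$ lies in the open simplex $\Delta^{n-1}$, so that optimal logits are finite. None of our bounds depends on how small the entries of $\eta$ are. Throughout, $1\le m\le n-2$, logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\sigma$ is the softmax.

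For $W\in\mathbb R^{n\times m}$ and a measurable function $g$ with values in $\mathbb R^m$, the output of the network is $p=\sigma(Wg(Z))$. Its largest entry is denoted by $p^1$ and the corresponding class by $\hat y$, with ties broken by any fixed rule. Let $\mathcal L_W\subset\mathbb R^n$ be the span of the columns of $W$ and the all-ones vector $\mathbf 1$.

**Loss.** The loss is $L(W,g)=-\mathbb E\log p_Y$. We call $g$ *optimal* for $W$ if it minimizes this loss over all functions. The minimization can be done separately for each $z$. For fixed $\eta$, the function

$$\ell(a)=-\sum_y\eta_y\log\sigma_y(a)$$

is unchanged by adding multiples of $\mathbf 1$, and it is strictly convex and coercive on $\mathbf 1^\perp$. Hence there is a unique optimal output $p=p_W(\eta)$. Writing $\rho=\eta-p$ for its *residual*, we have

$$\log p\in\mathcal L_W,\qquad \rho\perp\mathcal L_W. \tag{1}$$

It follows from (1) that any other output $\tilde p=\sigma(W\tilde u)$ satisfies

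$$\mathrm{KL}(\eta\,\|\,\tilde p)-\mathrm{KL}(\eta\,\|\,p)=\langle\eta,\log p-\log\tilde p\rangle=\mathrm{KL}(p\,\|\,\tilde p). \tag{2}$$

**Errors.** We use three quantities:

$$\begin{aligned}
\mathrm{Err}&=\mathbb E\,\|\eta(Z)-p\|_\infty,\\
\mathrm{KS}&=\sup_t\big|\mathbb E\big[(\mathbb 1\{Y=\hat y\}-p^1)\,\mathbb 1\{p^1\le t\}\big]\big|,\\
\mathrm{Reg}&=\mathbb E\max_y\eta_y(Z)-P(Y=\hat y).
\end{aligned}$$

Here KS is the top-1 Kolmogorov–Smirnov calibration error (Gupta et al. 2021), which is at most the top-1 expected calibration error. Reg is the accuracy lost against the best classifier based on $Z$. Clearly $\mathrm{KS}\le\mathrm{Err}$ and $\mathrm{Reg}\le2\,\mathrm{Err}$. We prove the upper bound for Err and the lower bounds for the weaker quantities.

## 3 Calibration through a Bottleneck

If the activation is a submersion, then $\mathcal L_W=\mathbb R^n$ and (1) gives $\rho=0$. Otherwise the residual is only confined to a subspace of dimension at least $n-m-1$. The following theorem shows that, for a random $W$, it is nevertheless small in every coordinate.

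**Theorem 1.** *Fix any distribution of $(Z,Y)$, and let $W$ have independent standard Gaussian entries. With probability at least $1-1/n$ over $W$, every $g$ whose loss is within $\varepsilon_{\rm opt}$ of the optimum for $W$ satisfies*

$$\mathrm{Err}\le\frac{96\log n}{m}+\sqrt{\varepsilon_{\rm opt}/2}.$$

We have made no attempt to optimize constants.

The idea of the proof is as follows. Fix $\eta$, and let $u$ be the optimal value of $g$. The Hessian of the loss at $u$ may be arbitrarily close to singular, so we avoid perturbing the solution. Instead we combine the logits and the residual into the single vector

$$\frac{Wu}{|u|}-\beta\frac{\rho}{|\rho|},$$

where $\beta$ is an independent $\chi_m$ variable. After a weighting, the law of this vector is at most $2\sqrt m\log n$ times the standard Gaussian law. So, unless $\rho$ is already small, all its entries are $O(\sqrt{\log n})$, and this bounds every entry of $\rho$. The details are in Appendix A.

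**Classwise and top-$r$ calibration.** Let $S$ be any set of at most $r$ classes chosen as a function of the output $p$. By Jensen's inequality,

$$\mathbb E\,\Big|P(Y\in S\mid p)-\sum_{y\in S}p_y\Big|\le r\cdot\mathrm{Err}.$$

The same holds if we condition only on the total score of $S$. Thus, for an optimal $g$, the calibration error of each class, and of the $r$-th ranked prediction for each $r$, is $O(\log n/m)$. The within-top-$r$ error is $O(r\log n/m)$.

**The rate cannot be improved.** A constant classifier can be calibrated, so a lower bound for all $W$ should take accuracy into account. We use the *label-noise distribution*: $Z$ is uniform on $n$ points numbered $1,\dots,n$, and $Y=Z$ with probability $1/2$, the other labels being equally likely.

**Theorem 2.** *Let $n\ge10^4m$. For the label-noise distribution, every $W\in\mathbb R^{n\times m}$ and every $g$ that is optimal for $W$ satisfy*

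$$\mathrm{KS}+4\,\mathrm{Reg}\ \ge\ 2^{-15}\min\Big\{1,\frac{\log(n/m)}m\Big\}.$$

The proof, in Appendix B, shows that the optimal network is under-confident in the class $Z$ by at least this amount on average.

Together the theorems answer our question for $n\ge\max\{m^2,10^4m\}$. Take the worst distribution, the best $W$ for that distribution, and the optimal $g$. Then both Err and $\mathrm{KS}+\mathrm{Reg}$ have order

$$\min\{1,\ \log n/m\},$$

and a Gaussian matrix attains this order without seeing the data.

## 4 Finding a Calibrated Narrow Network

Theorem 1 suggests the following strategy for reaching a target error $\varepsilon$.

1. Train a base network $f$ and fix it.
2. Choose $m$ of order $\varepsilon^{-1}\log n$ and draw a Gaussian matrix $W\in\mathbb R^{n\times m}$.
3. Keeping $W$ frozen, train $g$-layers with $m$ outputs to minimize the NLL of $\sigma(Wg(f(x)))$.

The error is $O(\varepsilon)$, provided that the last step comes within $\varepsilon^2$ of the optimal population loss for $W$.

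**Training the last layer.** One would expect that training $W$ as well can only help, since it lowers the loss. For calibration this is false.

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ with the following property. For each $m\ge m_0$ there is a finitely supported distribution with $n\le2m$ classes such that every pair $(W,g)$ with*

$$L(W,g)\le\inf_{W',g'}L(W',g')+c/m$$

*has $\mathrm{KS}\ge c/\sqrt m$. The infimum is over all $W'\in\mathbb R^{n\times m}$ and all $g'$.*

On the same distribution, a frozen Gaussian layer of the same width has $\mathrm{KS}=O(\log m/m)$ with high probability.

The reason is that a calibration error $\varepsilon$ costs only about $\varepsilon^2$ in NLL. In our construction, each of the $m$ dimensions gains about $1/m$ by modelling classes of low probability. A trained layer therefore accepts an error of order $1/\sqrt m$ in the top score rather than give up a dimension. The proof is in Appendix C.

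**Limits of the results.** All three theorems concern the population loss, and they do not say how many samples are needed to learn $g$. Theorem 1 controls individual probabilities and small sums of them. It does not say that the output is close to $\eta$ in total variation, or that the NLL is close to that of a full softmax.

## 5 Related Work

That minimizing a proper loss over all functions gives the true posterior is classical (Bishop 1994). Rahimi et al. (2020) reduced the requirement to optimality of $g$, under the submersion hypothesis. Błasiok et al. (2023) characterized approximate calibration by approximate optimality under Lipschitz post-processing of the output. Such post-processing is not available to layers placed before a bottleneck.

The softmax bottleneck was identified by Yang et al. (2018). The moment condition in (1) is standard, and Ganea et al. (2019) and Finlayson et al. (2024) used it in this setting. The latter observe that an additive bound on over-estimated probabilities justifies truncation sampling, and they derive one from a bound on log-probability errors. Godey and Artzi (2026) show that two dimensions suffice to *represent* the top-1 probability, and Basri and Jacobs (2026) study the representation of several leading probabilities. Our question is what the NLL *selects*, and Theorem 2 shows that the answer is different.

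Random label embeddings for compressed prediction were analysed by Hsu et al. (2009). For multi-class problems with the squared loss, Zhang and Scott (2025) bound the irreducible loss of accuracy by twice the coherence of the embedding. The coherence is $O(\sqrt{\log n/m})$ for random matrices, and it is $\Omega(1/\sqrt m)$ for all matrices when $n\ge2m$. Their bound holds for all distributions at once, whereas Theorem 1 fixes the distribution before $W$ is drawn. With that order of quantifiers, the rate $\log n/m$ is known for the Count-Min sketch (Cormode and Muthukrishnan 2005), which Medini et al. (2019) applied to classification. That method uses hash tables and a separate decoding rule. Theorem 1 shows that the output of one ordinary softmax, trained with the ordinary loss, already has this accuracy. Frozen last layers were studied experimentally by Hoffer et al. (2018).

Our proofs draw on several known ideas. Lemma 4 is an inequality of Kac–Rice type (Azaïs and Wschebor 2009). The change of variables in Lemma 5 is modelled on the Moreau decomposition behind the conic Steiner formula (Amelunxen et al. 2014). Its purpose resembles that of the convex Gaussian min-max theorem (Thrampoulidis et al. 2015), but it bounds the law of the solution rather than that of the optimal value. Lemma 7 is an exponential-moment analogue of the rank bounds for perturbed identity matrices (Alon 2009). We prove all three lemmas in full.

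## 6 Conclusion

Optimal $g$-layers do not need a submersion to be approximately calibrated in the classwise and top-$r$ senses. A random softmax layer of width $m$ gives error $O(\log n/m)$ on every distribution. With many classes, no layer of that width has a better guarantee, and a trained layer can be much worse. We have not determined the exact worst case for trained layers, or the logarithmic factor when $n$ is nearly linear in $m$.

---

## Appendix A. Proof of Theorem 1

### A.1 The loss along rays

Fix $\eta$. If $\eta$ is uniform, the residual is zero, so assume that it is not. Let $V=\mathbf 1^\perp$, and let $\varphi$ be the standard Gaussian density on $V$. Centring the columns of $W$ does not change the network, so we take them to be independent standard Gaussian vectors in $V$. Almost surely $W$ is injective.

On $V$, the gradient of $\ell$ at $a$ is $\sigma(a)-\eta$. Its Hessian is $J=\operatorname{diag}(p)-pp^\top$, where $p=\sigma(a)$. This matrix is positive definite on $V$ and has trace at most $1$.

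Let $\xi\in V$ satisfy $\langle\xi,\eta\rangle>0$. Then $s\mapsto\ell(s\xi)$ has a unique minimizer $s=s(\xi)>0$, which is smooth in $\xi$ by the implicit function theorem. Put

$$h(\xi)=\ell(s\xi)\in(0,\log n),\qquad \rho(\xi)=\eta-\sigma(s\xi).$$

Then

$$\langle\xi,\rho\rangle=0,\qquad\nabla h=-s\rho. \tag{3}$$

We differentiate these identities, with $J$ evaluated at $s\xi$, and obtain

$$\nabla s=\frac{\rho-sJ\xi}{\xi^\top J\xi},\qquad
\nabla^2h=s^2J-\frac{(\rho-sJ\xi)(\rho-sJ\xi)^\top}{\xi^\top J\xi}.$$

Let $\Omega$ be the open set on which $\langle\xi,\eta\rangle>0$ and $\rho(\xi)\ne0$. For $\xi\in\Omega$, let $\Pi$ be the orthogonal projection of $V$ onto $V\cap\rho^\perp$, and define

$$A=\Pi\,\nabla^2h\,\Pi=s^2\,\Pi\Big(J-\frac{J\xi\xi^\top J}{\xi^\top J\xi}\Big)\Pi. \tag{4}$$

The matrix in parentheses is positive semidefinite on $V$, with kernel $\mathbb R\xi$. Hence $A\succeq0$, $A\xi=0$ and $\operatorname{tr}A\le s^2$.

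Let $\Sigma(A)$ be the elementary symmetric polynomial of degree $m-1$ in the eigenvalues of $A$. Expanding $(\operatorname{tr}A)^{m-1}$ and $\det(I+tA)$ gives, for $t>0$,

$$\Sigma(A)\le\frac{s^{2(m-1)}}{(m-1)!},\qquad \det(I+tA)\ge t^{m-1}\Sigma(A). \tag{5}$$

Finally, let $u$ minimize $\ell(Wu)$. Almost surely $W^\top\eta\ne0$, and so $u\neq0$. Put $v_*=u/|u|$ and $\xi_*=Wv_*$. Then $s(\xi_*)=|u|$ and $\rho(\xi_*)=\eta-p_W(\eta)$. Thus either the residual is zero or $\xi_*\in\Omega$.

### A.2 Lemma about the optimal direction

Write $\kappa_m=\int_0^\infty b^{m-1}e^{-b^2/2}\,db$. The unit sphere in $\mathbb R^m$ has area $(2\pi)^{m/2}/\kappa_m$. From $\kappa_{m+2}=m\kappa_m$ we get, by induction, $\kappa_m\kappa_{m+1}=(m-1)!\sqrt{\pi/2}$.

**Lemma 4.** *Let $m\ge2$. For every Borel function $F\ge0$ that vanishes outside $\Omega$,*

$$\mathbb E\,F(\xi_*)\le2\kappa_{m+1}\int_\Omega F\,|\nabla h|^{1-m}\,\Sigma(A)\,\varphi\,d\xi.$$

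*Proof.* Both sides define Radon measures on $\Omega$, so we may assume that $F$ is continuous with compact support in $\Omega$.

For a unit vector $v\in\mathbb R^m$ with $Wv\in\Omega$, let $W_v$ be the restriction of $W$ to $v^\perp$, and put

$$G(v)=W^\top\nabla h(Wv),\qquad D(v)=W_v^\top A(Wv)W_v\succeq0.$$

By (3), $G(v)\in v^\perp$. With $k_t(x)=(2\pi t^2)^{-(m-1)/2}e^{-|x|^2/2t^2}$, define

$$I_t=\int_{|v|=1}F(Wv)\,k_t(G(v))\,\det D(v)\,dv,$$

where the integrand is zero if $Wv\notin\Omega$.

Suppose that $\xi_*\in\Omega$. By (1), $G(v_*)=0$ and $\Pi W=W$ at $\xi_*$. The derivative of $G$ at $v_*$ in a direction $w\perp v_*$ is therefore $W^\top AWw$. This equals $D(v_*)w$, because $A\xi_*=0$. The operator $D(v_*)$ is positive definite, by (4) and the injectivity of $W$.

Restrict the integral to the hemisphere around $v_*$ and substitute $v=(v_*+tw)/|v_*+tw|$. Fatou's lemma gives

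$$\liminf_{t\to0}I_t\ge F(\xi_*)\det D(v_*)\int_{v_*^\perp}k_1\big(D(v_*)w\big)\,dw=F(\xi_*).$$

The inequality $\liminf I_t\ge F(\xi_*)$ is trivial when $\xi_*\notin\Omega$. By Fatou's lemma again, it is enough to bound $\mathbb EI_t$ uniformly in $t$.

Fix $v$. The vector $\xi=Wv$ has density $\varphi$ and is independent of $W_v$. Given $\xi\in\Omega$, the Gaussian objects $W_v^\top\nabla h$ and $\Pi W_v$ are independent. The first is $G(v)$, and the second determines $D(v)$. We have

$$\mathbb E[k_t(G(v))\mid\xi]=\big(2\pi(t^2+|\nabla h|^2)\big)^{-(m-1)/2}\le(2\pi)^{-(m-1)/2}|\nabla h|^{1-m},$$

$$\mathbb E[\det D(v)\mid\xi]=(m-1)!\,\Sigma(A).$$

The last identity follows by diagonalizing $A$ and applying the Cauchy–Binet formula, since a square standard Gaussian matrix of order $m-1$ has mean squared determinant $(m-1)!$.

Integrating over $v$ gives the claim with the constant $\sqrt{2\pi}\,(m-1)!/\kappa_m=2\kappa_{m+1}$. ∎

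One consequence is that $|u|$ is rarely small compared with the residual. By (3) and (5),

$$|\nabla h|^{1-m}\Sigma(A)\le\frac{(s/|\rho|)^{m-1}}{(m-1)!}.$$

Also $\kappa_m\ge e^{-m/2}m^{m/2-1}$, by integrating only up to $\sqrt m$. With $s$ and $\rho$ evaluated at $\xi_*$, Lemma 4 therefore gives, for $m\ge100$,

$$P\Big(s<\frac{\sqrt m\,|\rho|}5\Big)\le\frac{\sqrt{2\pi}}{\kappa_m}\Big(\frac{\sqrt m}5\Big)^{m-1}\le5\sqrt{2\pi m}\,\Big(\frac{\sqrt e}5\Big)^m\le e^{-m}. \tag{6}$$

### A.3 Comparison with a Gaussian vector

Let $\beta$ be a $\chi_m$ variable independent of $W$, so that its density is $b^{m-1}e^{-b^2/2}/\kappa_m$. On the event $\xi_*\in\Omega$, define

$$\gamma_*=\xi_*-\beta\,\frac{\rho(\xi_*)}{|\rho(\xi_*)|}.$$

**Lemma 5.** *Let $m\ge2$. For every Borel function $F\ge0$ on $V$,*

$$\mathbb E\big[\,|\nabla h(\xi_*)|\,F(\gamma_*)\,;\ \xi_*\in\Omega\,\big]\le2\sqrt m\,\log n\int_VF\varphi.$$

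*Proof.* Consider the smooth map

$$\Psi:\Omega\times(0,\infty)\to V\times(0,\log n),\qquad\Psi(\xi,t)=\big(\xi+t\nabla h(\xi),\ h(\xi)\big).$$

We first show that $\Psi$ is injective. Suppose that $\Psi(\xi,t)=\Psi(\xi',t')$, and mark quantities at $\xi'$ by primes. Convexity of $\ell$ and (3) give

$$h(\xi)\ge h(\xi')-\langle\rho',s\xi-s'\xi'\rangle=h(\xi')-s\langle\rho',\xi\rangle.$$

Since $h(\xi)=h(\xi')$, we get $\langle\xi,\nabla h(\xi')\rangle\le0$. By symmetry, $\langle\xi',\nabla h(\xi)\rangle\le0$.

Put $x=t\nabla h(\xi)$ and $x'=t'\nabla h(\xi')$. As $\xi\perp x$ and $\xi'\perp x'$, it follows that $\langle\xi-\xi',x-x'\rangle\ge0$. But $\xi-\xi'=-(x-x')$, so both differences vanish. Since $\nabla h\ne0$ on $\Omega$, also $t=t'$.

The Jacobian of $\Psi$ has absolute value

$$\left|\det\begin{pmatrix}I+t\nabla^2h&\nabla h\\ \nabla h^\top&0\end{pmatrix}\right|=|\nabla h|^2\det(I+tA).$$

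Moreover $\varphi(\xi+t\nabla h)=\varphi(\xi)e^{-t^2|\nabla h|^2/2}$, by (3). We change variables by $\Psi$, apply (5), and then substitute $b=t|\nabla h|$:

$$\begin{aligned}
\log n\int_VF\varphi
&\ge\int_\Omega\varphi(\xi)\,|\nabla h|^2\,\Sigma(A)\int_0^\infty F(\xi+t\nabla h)\,t^{m-1}e^{-t^2|\nabla h|^2/2}\,dt\,d\xi\\
&=\kappa_m\int_\Omega\Big[\,|\nabla h|\ \mathbb E_\beta F\big(\xi-\beta\rho/|\rho|\big)\Big]\,|\nabla h|^{1-m}\,\Sigma(A)\,\varphi(\xi)\,d\xi.
\end{aligned}$$

Now apply Lemma 4 to the function in square brackets. The result follows because $\kappa_{m+1}/\kappa_m=\mathbb E\beta\le\sqrt m$. ∎

### A.4 The entries of the residual

**Proposition 6.** *For every $\eta\in\Delta^{n-1}$,*

$$P\Big(\|\eta-p_W(\eta)\|_\infty>\frac{95\log n}m\Big)\le n^{-2}.$$

*Proof.* Put $\varepsilon=95\log n/m$ and $T=\sqrt{10\log n}$. We may assume that $\varepsilon<1$. Then $m>95\log n>100$. Note also that $\varepsilon>1/n$.

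Write $\xi=\xi_*$, $s=s(\xi_*)$, $\rho=\rho(\xi_*)$ and $p=\sigma(s\xi)$. Consider the event

$$B=\{\|\rho\|_\infty>\varepsilon\ \text{ and }\ s\ge\sqrt m\,|\rho|/5\}.$$

We claim that if $B$ occurs and $\beta^2\ge m/2$, then $\|\gamma_*\|_\infty>T$.

Suppose instead that $\|\gamma_*\|_\infty\le T$. With $\tau=|\rho|/\beta$, we have

$$\rho=\tau(\xi-\gamma_*). \tag{7}$$

Take the inner product with $\rho$, and use (3) and $\|\rho\|_1\le2$. This gives $\tau^2\beta^2\le2\tau T$. Together with the definition of $B$, we obtain

$$\tau\le\frac{4T}m,\qquad\frac\tau s\le\frac5{\beta\sqrt m}\le\frac{5\sqrt2}m.$$

We bound each $\rho_y$ from below. If $\xi_y\ge0$, then (7) gives $\rho_y\ge-\tau T>-\varepsilon$. If $\xi_y<0$, then $p_y<1/n$, because $\xi\perp\mathbf 1$ implies $\sum_je^{s\xi_j}\ge n$. In that case $\rho_y>-1/n>-\varepsilon$.

Next we bound each $\rho_y$ from above. The entries of $\rho$ sum to zero and $\|\rho\|_\infty>1/n$, so some class $k$ has $\rho_k\le-n^{-2}$. For this class $p_k\ge n^{-2}$, and (7) gives $\xi_k\le T$. For every $y$,

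$$s(\xi_y-\xi_k)=\log(p_y/p_k)\le2\log n.$$

Therefore

$$\rho_y\le\tau(\xi_y+T)\le2\tau T+\frac{2\tau\log n}s\le\frac{(80+10\sqrt2)\log n}m<\varepsilon.$$

The two bounds contradict $\|\rho\|_\infty>\varepsilon$, which proves the claim.

On $B$ we have $|\nabla h|=s|\rho|\ge\sqrt m\,\varepsilon^2/5$. By Chebyshev's inequality, $P(\beta^2\ge m/2)\ge1/2$. Apply Lemma 5 to $F(\gamma)=\mathbb 1\{\|\gamma\|_\infty>T\}$, for which $\int F\varphi\le2ne^{-T^2/2}=2n^{-4}$. We find

$$\frac12\cdot\frac{\sqrt m\,\varepsilon^2}5\,P(B)\le4\sqrt m\,n^{-4}\log n.$$

Hence $P(B)\le40\,n^{-4}\varepsilon^{-2}\log n\le n^{-2}/200$. Adding the probability $e^{-m}\le n^{-95}$ from (6) completes the proof. ∎

*Proof of Theorem 1.* Call $z$ exceptional for $W$ if $\|\eta(z)-p_W(\eta(z))\|_\infty>95\log n/m$. By Proposition 6, Fubini's theorem and Markov's inequality, with probability at least $1-1/n$ over $W$ the exceptional set has probability at most $1/n$. For such $W$, an optimal $g$ has

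$$\mathrm{Err}\le\frac{95\log n}m+\frac1n\le\frac{96\log n}m.$$

Now let $\tilde p$ be the output of a function whose loss is within $\varepsilon_{\rm opt}$ of the optimum. By (2), $\mathbb E\,\mathrm{KL}(p\|\tilde p)\le\varepsilon_{\rm opt}$. The inequalities of Pinsker and Jensen give $\mathbb E\|p-\tilde p\|_\infty\le\sqrt{\varepsilon_{\rm opt}/2}$. ∎

## Appendix B. Proof of Theorem 2

Let $\psi(x)=e^x-1-x$. This function is convex and nonnegative, $\psi(0)=0$, and

$$\mathrm{KL}(\eta\|p)=\sum_y\eta_y\,\psi\big(\log(p_y/\eta_y)\big). \tag{8}$$

We write $\operatorname{avg}$ for a uniform average over an index.

### B.1 Lemma about matrices of low rank

**Lemma 7.** *Let $M$ be a square matrix of rank at most $k$, where $k\ge1$. If $\operatorname{avg}_i\psi(M_{ij})\le\delta$ for every column $j$, then*

$$\operatorname{avg}_iM_{ii}\le\delta+4\sqrt{k\delta}.$$

*Proof.* Let $\mu_j$ be the mean of column $j$. Jensen's inequality gives $\psi(\mu_j)\le\delta$, so $\mu_j\le\sqrt{2\delta}$. The matrix $B_{ij}=M_{ij}-\mu_j$ has its rows $B_i$ in the row space of $M$, and

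$$\operatorname{avg}_ie^{B_{ij}}\le e^{-\mu_j}(1+\mu_j+\delta)\le e^\delta.$$

Let $C_i$ be $B_i$ with its own mean subtracted from each entry. The subtracted means average to zero. Hence $D=\operatorname{avg}_iC_{ii}$ equals $\operatorname{avg}_i(M_{ii}-\mu_i)$, and it suffices to prove that $D\le\delta+2\sqrt{k\delta}$.

Let $U\subset\mathbf 1^\perp$ be the span of the $C_i$. Its dimension is at most $k$, and we may assume that it is positive. Put $\Phi(x)=\log\operatorname{avg}_je^{x_j}$. By concavity of the logarithm,

$$\operatorname{avg}_i\Phi(x+C_i)=\operatorname{avg}_i\Phi(x+B_i)\le\Phi(x)+\delta.$$

For $\lambda>0$, let $I(\lambda)=\int_Ue^{-\lambda\Phi(x)}dx$. This is finite, since $\Phi$ grows linearly on $\mathbf 1^\perp$. In the following expression we translate the $i$-th integral by $C_i$, and then use Jensen's inequality in $i$ and $\operatorname{avg}_ix_i=0$:

$$\begin{aligned}
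I(\lambda)&=\operatorname{avg}_i\int_Ue^{x_i-(\lambda+1)\Phi(x)}dx\\
&=\int_U\operatorname{avg}_i\,e^{x_i+C_{ii}-(\lambda+1)\Phi(x+C_i)}dx\ \ge\ e^{D-(\lambda+1)\delta}I(\lambda+1).
\end{aligned}$$

Let $\theta=\lambda/(\lambda+1)$. Convexity and $\Phi(0)=0$ give $\Phi(\theta x)\le\theta\Phi(x)$. Rescaling by $\theta$ therefore yields

$$I(\lambda+1)\ge\theta^kI(\lambda)\ge e^{-k/\lambda}I(\lambda).$$

Thus $D\le(\lambda+1)\delta+k/\lambda$. Taking the infimum over $\lambda$ finishes the proof. ∎

### B.2 Under-confidence

Let $p(i)$ be the optimal output at $Z=i$. Put $b_i=\frac12-p_i(i)$, $b=\operatorname{avg}_ib_i$ and $H=\log(n-1)$. Up to a multiple of $\mathbf 1$, the vector $\log\eta(i)$ is $H$ times the $i$-th basis vector. Hence (1) gives

$$\mathrm{KL}(\eta(i)\|p(i))+\mathrm{KL}(p(i)\|\eta(i))=\big\langle\eta(i)-p(i),\ \log\eta(i)-\log p(i)\big\rangle=Hb_i. \tag{9}$$

In particular $b_i\ge0$. We show that

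$$b\ge\min\{2^{-7},\ 2^{-15}\log(n/m)/m\}. \tag{10}$$

Assume that $b\le2^{-7}$. The matrix $N_{ij}=\log\big(2(n-1)p_j(i)\big)$ has its rows in $\mathcal L_W$, so its rank is at most $m+1\le2m$. By (8) and (9),

$$\sum_j\sum_{i\ne j}\psi(N_{ij})\le2n^2Hb.$$

By Markov's inequality, there is a set $S$ of at least $n/2$ indices $j$ for which both

$$b_j\le\tfrac14\qquad\text{and}\qquad\sum_{i\ne j}\psi(N_{ij})\le8nHb.$$

For $j\in S$ we have $H/2\le H-\log2\le N_{jj}\le H$.

Put $\Lambda=\frac12\log(n/m)\le H$, and let $M$ be the restriction of $(\Lambda/H)N$ to $S\times S$. Since $\psi(tx)\le t\psi(x)$ for $0\le t\le1$, the hypothesis of Lemma 7 holds with

$$\delta=\frac2n\big(8n\Lambda b+e^\Lambda\big)=16\Lambda b+\frac{2e^{-\Lambda}}m.$$

The lemma gives $\Lambda/2\le\delta+4\sqrt{2m\delta}$, and so

$$\delta\ge\min\{\Lambda/4,\ \Lambda^2/(512m)\}.$$

Because $\Lambda\ge\log100$, the term $2e^{-\Lambda}/m$ is at most half of this minimum. Thus $16\Lambda b$ is at least half of it, which is (10).

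Finally, let $\omega=P(\hat y\ne Z)$. Then

$$\mathrm{Reg}=\omega\Big(\frac12-\frac1{2(n-1)}\Big)\ge\frac\omega3,\qquad\mathbb Ep^1\le\frac12-b+\omega.$$

Taking $t=1$ in the definition of KS gives

$$\mathrm{KS}\ge\Big(\frac12-\mathrm{Reg}\Big)-\mathbb Ep^1\ge b-4\,\mathrm{Reg}.$$

With (10), this proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

### C.1 The distribution

Let $k=\lfloor(m+1)/2\rfloor$ and $n=m+1+k$, so that $n$ is $3k$ or $3k+1$. We use a small absolute constant $\alpha\le1/10$ and put $\varepsilon=\alpha/\sqrt k$. The constants $c_0,c_1$ and those in $O(\cdot)$ depend on neither $\alpha$ nor $m$. We choose $\alpha$ first, and then take $m$ large.

For $j=1,\dots,k$, *block* $j$ consists of the classes $3j-2,3j-1,3j$. Define three vectors supported on this block by

$$a_j=(1,1,1),\qquad b_j=(1,0,-1),\qquad v_j=(1,-2,1).$$

Let $R$ be the orthogonal projection onto $\{v_1,\dots,v_k\}^\perp$. This subspace has dimension $m+1$ and contains $\mathbf 1$ and all the $a_j,b_j$.

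Set $\eta=\sigma(x)$, where $x$ is of one of two kinds, each with probability $1/2$.

- *Flat inputs:* $x=R\zeta$, with $\zeta$ uniform on $\{-1,1\}^n$.
- *Peaked inputs:* $x=(\log n)a_j+(1+s\alpha)b_j+s\varepsilon v_j$, with $j$ and the sign $s=\pm1$ uniform and independent.

Let $Z$ be any one-to-one encoding of these choices.

The following facts come directly from the softmax formula. At every input, all entries of $\eta$ are at least $c_0/n$, for some $c_0>0$. At flat inputs they are all $O(1/n)$. At a peaked input, the three entries in block $j$ are at least $c_0$, and the first of them is

$$\theta_s=\big(1+e^{-1-s\alpha}\big)^{-2}+O(\varepsilon+1/n).$$

For large $m$, we have $\theta_s>1/2$, all other entries are below $1/4$, and $\theta_+-\theta_-\ge\alpha/2$.

### C.2 Consequences of a small loss

There is a matrix $W'$ for which $\mathcal L_{W'}$ is the range of $R$. With this matrix we can output $\sigma(Rx)$. This is exact at flat inputs. At peaked inputs, Hoeffding's lemma gives $\mathrm{KL}(\eta\|\sigma(Rx))\le(3\varepsilon)^2/8$. So the infimum of the loss exceeds the conditional entropy of $Y$ by at most $\varepsilon^2$.

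Now let $(W,g)$ be within $\alpha^2\varepsilon^2$ of the infimum. Write $\tilde p$ for its output, and put

$$p=p_W(\eta),\qquad\rho=\eta-p,\qquad d=\log\eta-\log p.$$

By (2) and Pinsker's inequality,

$$\mathbb E\,\mathrm{KL}(\eta\|p)\le2\varepsilon^2,\qquad\mathbb E|\rho|^2=O(\varepsilon^2),\qquad\mathbb E|p-\tilde p|^2=O(\alpha^2\varepsilon^2). \tag{11}$$

Call an input *good* if $\mathrm{KL}(\eta\|p)\le c_0/(en)$. At a good input, (8) gives $\psi(-d_y)\le1/e$ for all $y$, and hence $\|d\|_\infty\le1$. Since $\psi(t)\ge t^2/e$ on $[-1,1]$, we then have $|d|^2\le en\,\mathrm{KL}(\eta\|p)/c_0$. As $n\varepsilon^2\le4\alpha^2$, it follows that

$$P(\text{not good})=O(\alpha^2),\qquad\mathbb E\big[|d|^2;\text{good}\big]=O(\alpha^2). \tag{12}$$

The bounds (11) and (12) remain true, up to constants, after conditioning on flat inputs or on peaked inputs of either sign.

Let $Q$ be the orthogonal projection onto $\mathcal L_W^\perp$. By (1),

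$$Qd=Qx,\qquad Q\rho=\rho. \tag{13}$$

### C.3 Flat inputs determine the last layer

Let $F=\|QR\|_F^2=\operatorname{tr}(QR)$. The variable $|QR\zeta|^2$ has mean $F$ and second moment at most $3F^2$. By the Paley–Zygmund inequality, it is at least $F/2$ with probability at least $1/12$.

For small $\alpha$, a flat input fails to be good with probability at most $1/24$. Since $|QR\zeta|\le|d|$ by (13), we conclude from (12) that

$$F/48\le\mathbb E\big[|d|^2;\text{good}\mid\text{flat}\big]=O(\alpha^2).$$

The width of the layer enters through the inequality

$$\|(I-Q)(I-R)\|_F^2=\dim\mathcal L_W-(m+1)+F\le F.$$

Put $\delta_j=|Qa_j|+|Qb_j|+|(I-Q)v_j|$. The vectors $a_j,b_j$ are mutually orthogonal in the range of $R$, and the $v_j$ are mutually orthogonal in its kernel. Therefore

$$\operatorname{avg}_j\delta_j^2=O(F/k)=O(\varepsilon^2). \tag{14}$$

### C.4 Peaked inputs are miscalibrated

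At the peaked input $(j,s)$, let $\lambda_{j,s}=\rho_{3j-2}$ be the residual of the most likely class. By (13), both $\langle\rho,a_j\rangle$ and $\langle\rho,b_j\rangle$ are $O(\delta_j|\rho|)$. So the restriction of $\rho$ to block $j$ is $\lambda_{j,s}v_j+O(\delta_j|\rho|)$.

If the input is good, then on block $j$ we have

$$d_y=-\log(1-\rho_y/\eta_y)=\rho_y/\eta_y+O(|\rho|^2).$$

Hence

$$\langle v_j,d\rangle=K_s\lambda_{j,s}+O\big(\delta_j|\rho|+|\rho|^2\big), \tag{15}$$

where $K_s=\sum_y(v_j)_y^2/\eta_y$ is $O(1)$ and does not depend on $j$.

We compare the two inputs of block $j$, marking them by $\pm$. We have $x^+-x^-=2\alpha b_j+2\varepsilon v_j$. This vector has norm $O(\alpha)$, and its inner product with $v_j$ is $12\varepsilon$. By (13), $Q$ annihilates $(x^+-x^-)-(d^+-d^-)$. Its inner product with $v_j$ is thus unchanged if $v_j$ is replaced by $(I-Q)v_j$, and so

$$\langle v_j,d^+-d^-\rangle=12\varepsilon+O\big(\delta_j(\alpha+|d^+|+|d^-|)\big). \tag{16}$$

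Insert (15) into (16), sum over the blocks whose two inputs are both good, and divide by $k$. By (11), (12), (14) and the Cauchy–Schwarz inequality, the error terms total $O(\alpha\varepsilon)$.

The remaining blocks form a fraction $O(\alpha^2)$ of all blocks. By (11) and Cauchy–Schwarz, they contribute $O(\alpha\varepsilon)$ to each mean $\bar\lambda_s=\operatorname{avg}_j\lambda_{j,s}$. We obtain

$$K_+\bar\lambda_+-K_-\bar\lambda_-=\big(12+O(\alpha)\big)\varepsilon.$$

For small $\alpha$, one of the two signs $s$ therefore has $|\bar\lambda_s|\ge c_1\varepsilon$, with $c_1>0$.

It remains to show that the top score detects this bias. By (11) and Markov's inequality, $|\eta-\tilde p|\le\alpha/5$ outside an event of probability $O(\varepsilon^2/\alpha^2)=O(1/k)$. Outside that event, the predicted class at a peaked input is $3j-2$. Moreover, the top score lies in

$$I_s=[\theta_s-\alpha/5,\ \theta_s+\alpha/5]$$

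exactly when the input is peaked with sign $s$. Consequently

$$\mathbb E\big[(\mathbb 1\{Y=\hat y\}-\tilde p^1)\,\mathbb 1\{\tilde p^1\in I_s\}\big]=\tfrac14\bar\lambda_s+O(\alpha\varepsilon)+O(1/k).$$

The left side is at most $2\,\mathrm{KS}$ in absolute value. Taking $\alpha$ small and then $m$ large gives $\mathrm{KS}\ge c_1\varepsilon/16$. Since $k\le m$, Theorem 3 holds with $c=\min\{\alpha^4,\ c_1\alpha/16\}$. ∎
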